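\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
{\theoremstyle{remark} \newtheorem{remark}[theorem]{Remark}}
{\theoremstyle{definition} \newtheorem{definition}[theorem]{Definition}}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tran}{Tran}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Oblivious Dimension Reduction in\\ Learning Mixtures of Discrete Distributions}
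\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for learning a mixture of $k$ arbitrary distributions over $[n]$ from samples that are compressed {\em obliviously}. Rabani, Schulman and Swamy learn such a mixture in three stages, using groups of $1$, $2$ and $2k-1$ observations from a common constituent (``snapshots''). They need a number of long snapshots that is independent of $n$, and they keep only a few bits of each. Which bits they keep depends on the outcome of the first two stages.

We show that this dependence cannot be removed, and we determine what each stage is worth. Suppose that one bit of each long snapshot is kept. If the rule for computing it is chosen before the first stage, then $\tilde\Theta(n^{2k-1})$ long snapshots are necessary and sufficient. If it is chosen between the first two stages, the answer is $\Theta(n^k)$. The lower bounds hold for every rule, even if unlimited short snapshots arrive afterwards.

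We obtain the whole tradeoff between sample size, accuracy and number of bits, up to logarithmic factors in the first case and constant factors in the second. The second tradeoff is a {\em staircase}: each of the first $\log_2 n$ bits halves the sample size, the next $\log_2 n$ bits save only a constant factor, and this pattern repeats.

The proofs use a random Zipf law that masks collisions, and a stability theorem for moments of degree $k$ on a paraboloid.
\end{abstract}

\section{Introduction}\label{intro}

We prove that the stages of the standard algorithm for learning a mixture of unstructured distributions cannot be run in parallel without a large loss. In this problem there are $k$ unknown distributions $p^1,\dots,p^k$ on $[n]$, with unknown weights. An {\em $m$-snapshot} consists of $m$ independent items from one randomly chosen constituent, and $m$ is called the {\em aperture}. A snapshot may be a document on a single topic, or the purchases of a single customer.

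Rabani, Schulman and Swamy~\cite{RSS14} showed that aperture $2k-1$ is necessary and sufficient for learning the mixture. Their algorithm first uses $1$-snapshots to estimate the item frequencies, and splits frequent items so that the source becomes isotropic. It then uses $2$-snapshots to find the affine hull of the constituents. Finally, it projects each $(2k-1)$-snapshot on a direction close to that hull and rounds the result to an integer between $0$ and $2k-1$. The first two stages take $O(n\polylog n)$ snapshots, and the number taken by the last is independent of $n$.

Very little of a long snapshot is used, then, but the snapshot cannot be compressed until the first two stages are over. One would prefer an oblivious compression, such as a random projection or a hash, which can be applied where the data are collected. Random projection does poorly: it leaves the constituents about $1/\sqrt n$ apart, and at that scale the one-dimensional problem takes about $n^{2k-1}$ samples. We ask whether some other function of the snapshot does better.

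\paragraph{Our results.}
Suppose that each long snapshot is replaced by a {\em summary} taking one of $L$ values. We allow arbitrary randomized summaries, a different one for each snapshot, and we give the final estimator the exact $2$-snapshot distribution for free. Let $N_0$ be the number of long snapshots needed to reach transportation distance $\e$ when the summaries are chosen with no knowledge of the source. Let $N_1$ and $N_2$ be the corresponding numbers when the summaries may depend on the $1$-snapshot and on the $2$-snapshot distribution. Fix $k\ge2$ and a lower bound on the mixture weights. At aperture $2k-1$, for all $L\geq2$ and all small $\e$, we prove (Theorems~\ref{lower} and~\ref{upper}) that
\begin{equation}\label{main}
N_0=\tilde\Theta\Bigl(\frac{1+n^{2k-1}/L}{\e^{4k-2}}\Bigr),\qquad
N_1=\Theta\Bigl(\frac{\Gamma(n,L)}{\e^{4k-2}}\Bigr),\qquad
N_2=\Theta\Bigl(\frac{1}{\e^{4k-2}}\Bigr),
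\end{equation}
where $\tilde\Theta$ hides a factor of $(\ln n)^{2k-2}$ and
\begin{equation}\label{gamma}
\Gamma(n,L)=\min_{s\in\{0,\dots,k-1\}}\ \max\Bigl\{\frac{n^{k+s}}{L},\ n^{k-1-s}\Bigr\}.
\end{equation}
The third bound follows from known ideas and is included for comparison. To our knowledge the first two are new. For one-bit summaries the three bounds read $n^{2k-1}$, $n^k$ and $1$, up to logarithms. So the first stage of~\cite{RSS14} saves a factor of about $n^{k-1}$, and the second a further $n^k$.

The bound on $N_0$ says that long snapshots are essentially {\em incompressible} without knowledge of the source. Up to logarithms, the best one can do is to list $L-1$ of the $n^{2k-1}$ possible snapshots in advance, and to discard the snapshot unless it is on the list. In particular, obliviously hashing the domain to $n^{1-\gamma}$ buckets raises the number of long snapshots from a constant to $\tilde\Omega(n^{\gamma(2k-1)})$.

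The bound on $N_1$ has an unusual shape. For $0\le s\le k-1$,
\[
\Gamma(n,L)=
\begin{cases}
n^{k+s}/L & \text{if } n^{2s}\le L\le n^{2s+1},\\
n^{k-1-s} & \text{if } n^{2s+1}\le L\le n^{2s+2}.
\end{cases}
\]
Thus a summary that can hold two items is no more useful than one that can hold one item, while room for a third item saves a factor of $n$.

Our lower bounds are explicit in $k$, and they hold at every aperture $m\ge2k-1$ once $\e\le c/m^4$. They also apply when the short snapshots must be compressed. With one bit from every snapshot, a single round of communication takes $\tilde\Theta(n^{2k-1})$ snapshots, whereas two rounds take $\tilde O(n^3)$ for every fixed $k$. Appendix~\ref{rounds} proves this and gives the analogue of~\eqref{main} under local privacy. We do not close the logarithmic gap for $N_0$, and we do not track the dependence of the upper bounds on $k$.

\medskip
We outline the proofs. The hard instances (Section~\ref{construction}) are two mixtures on a randomly directed line whose first $2k-2$ moments agree. They differ only in correlations among $2k-1$ or more items. Averaging over the direction shows that a summary is useful only to the extent that it predicts which items occur an odd number of times. When all items are equally frequent, this set is easiest to predict on snapshots with many repeated items. A pair of positions can be handled either by waiting for a collision, which costs a factor of $n$ in samples and no bits, or by reporting both items, which costs a factor of $n^2/2^\ell$ if $\ell\le2\log_2n$ bits are spent. Reporting wins only when $\ell>\log_2 n$. This is the origin of the staircase.

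To reach $n^{2k-1}$ we must make collisions useless. We superimpose a random Zipf law on the item frequencies. Any $t$ items chosen in advance are then likely to include one that is about $t/\ln n$ times heavier than average. The collisions of that one item mask the signal in the collisions of all the others. Claim~\ref{stable} establishes this at every scale, and for any number of simultaneous collisions.

For the upper bound on $N_1$ we must show that collisions suffice for {\em every} mixture, including those that do not lie on a line. A collision measures only $\|p\|_2^2$. We therefore lift the constituents to the paraboloid $p\mapsto(p,\|p\|_2^2)$. We prove (Section~\ref{paraboloid}) that moments of degree $k$ on the paraboloid determine the mixture, with the same stability exponent $1/(2k-1)$ as the full set of ordinary moments of degree $2k-1$.

\paragraph{Related work.}
Li, Rabani, Schulman and Swamy~\cite{LRSS15} removed the dependence of~\cite{RSS14} on the separation of the constituents. Gordon et al.~\cite{GMSR20} (with separation) and Fan and Li~\cite{FL23} (without it) reduced the exponent in the number of long snapshots from $O(k^2)$ to $O(k)$. All of these algorithms learn a subspace before they project. So does the algorithm of Doss, Wu, Yang and Zhou~\cite{DWYZ23} for Gaussian location mixtures. The exponent $4k-2$ is due to Heinrich and Kahn~\cite{HK18}, and moment comparison theorems with the exponent $1/(2k-1)$ appear in~\cite{WY20,DWYZ23,FL23}. These theorems use all moments of degree at most $2k-1$, which is the case $s=k-1$ of our Theorem~\ref{moments}. The lower bounds of~\cite{RSS14} are proved for $n=2$, and so do not grow with $n$.

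Estimating a single distribution from short messages is well understood~\cite{HOW18,ACT20a,ACT20b}, also when each user holds several observations~\cite{ACLST21}. We use the $\chi^2$-contraction method of Acharya, Canonne and Tyagi~\cite{ACT20a}, and our upper bound on $N_0$ is their simulate-and-infer strategy~\cite{ACT20b}. Interaction is known to help under privacy or communication constraints for masked parities~\cite{KLNRS11}, linear classifiers~\cite{DanielyF19,DaganF20}, and sparse means~\cite{ACST22}. The closest of these works in technique is that of Dagan and Feldman~\cite{DaganF20}, who also use moment matching.

Several other ingredients are borrowed. Perturbing paired items by random signs is due to Paninski~\cite{Pan08}, and Meir, Minzer and Oshman~\cite{MMO19} analyze one-bit functions of several observations from this family. Hiding matched moments in a random direction is the standard route to statistical query lower bounds~\cite{DKS17}; see~\cite{KMMMU26} for batches of discrete observations. A construction of this kind over uniform item frequencies cannot give more than $n^k$ in our problem, by Theorem~\ref{upper}. Masking collisions by heavy items, at one scale, comes from closeness testing~\cite{BFRSW13,Val11}, and the basic property of the weights in Claim~\ref{stable} also underlies precision sampling~\cite{AKO11}. In Section~\ref{paraboloid}, products of squared distances are used as in the classical proof that cyclic polytopes are neighborly, and the recursive clustering of atoms follows~\cite{HK18}.

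\section{Preliminaries}\label{prelim}

\subsection{Mixture sources and transportation distance}

Throughout, $k\ge2$, $d=2k-1$, $m\ge d$, $0<w_0\le1/d$, and $n\ge6$ is even. A {\em source} consists of at most $k$ distributions $p^t$ on $[n]$, with weights $w_t\ge w_0$ that sum to $1$. We assume no separation between the constituents. The $j$-snapshot distribution is $\sum_tw_t(p^t)^{\otimes j}$, and we write $r=\sum_tw_tp^t$. We call $1$- and $2$-snapshots {\em short}, and $m$-snapshots {\em long}.

We identify a mixture with a finitely supported probability measure on the simplex. The {\em transportation distance} $\Tran$ between two mixtures is the least value of $\E\frac12\|p-q\|_1$ over couplings $(p,q)$ of these measures. For measures on a Euclidean space, $W_1$ denotes the same quantity with the Euclidean distance as the cost.

\subsection{Summaries}

\begin{definition}\label{model}
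Let $j\in\{0,1,2\}$. A {\em level-$j$ scheme} chooses functions $\phi_1,\dots,\phi_N:[n]^m\to[L]$ at random, from a joint distribution that depends on the source only through its $j$-snapshot distribution. (At level $0$ it does not depend on the source.) Independent $m$-snapshots $X^1,\dots,X^N$ are then drawn. A {\em decoder} receives the functions, the summaries $\phi_1(X^1),\dots,\phi_N(X^N)$, and the $2$-snapshot distribution, and outputs a mixture. We denote by $N_j$ the least $N$ for which some level-$j$ scheme, on every source, has transportation error at most $\e$ with probability at least $2/3$.
\end{definition}

A {\em channel} on $[n]^j$ is a finite family $F=(f_y)$ of functions $f_y:[n]^j\to[0,1]$ that sum to $1$. It maps a distribution $D$ on $[n]^j$ to the distribution $FD$ that gives $y$ probability $f_y\cdot D=\sum_xf_y(x)D(x)$. A function into $[L]$ is a channel with $L$ outputs. A {\em $j$-restriction} of a channel on $[n]^m$ is a channel on $[n]^j$ obtained by fixing the items in $m-j$ of the positions. We use the convention $0/0=0$.

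\section{Our construction}\label{construction}

We start from two distributions on the line with matching moments, as in~\cite{RSS14}. We place their atoms at Chebyshev nodes so that no weight is small.

\begin{lemma}\label{spikes}
There are distributions $\vartheta_0,\vartheta_1$ on $[-1,1]$, each with $k$ atoms of weight at least $1/d$, that have mean $0$ and the same first $d-1$ moments. Any two of the $2k$ atoms are at least $2/d^2$ apart.
\end{lemma}

\begin{proof}
Let $\vartheta_\theta$ be the law of $\cos((2U+\theta)\pi/d)$, where $U$ is uniform on $\{0,\dots,d-1\}$. The average of a trigonometric polynomial of degree less than $d$ over $d$ equally spaced angles is its constant term. This gives the claims about the moments. The atoms are $\cos(l\pi/d)$ for $0\le l\le d$, with $l\equiv\theta\pmod2$. Consecutive ones differ by at least $2\sin^2(\pi/2d)\ge2/d^2$.
\end{proof}

Assume that $\e\le1/(136m^4)$, and set
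\[
h=n/2,\qquad \delta=17d^2\e\le\frac1{8m^2},\qquad \lambda=m\ln h .
\]
Identify $[n]$ with $[h]\times\{-1,1\}$. We construct a random pair of sources, using one of two backgrounds.

\begin{enumerate}
\item[C1.] {\bf Background.} For the {\em flat background}, set $\beta_i=1$ for all $i\in[h]$. For the {\em Zipf background}, let $U_1,\dots,U_h$ be independent and uniform on $(0,1)$, and set
\[
Z_i=\min\{1/U_i,\ h\},\qquad \beta_i=1+Z_i/\lambda .
\]
In both cases define $b\in\R^n$ by $b(i,\tau)=\beta_i/n$, and let $T=\|b\|_1\ge1$.
\item[C2.] {\bf Direction.} Independently, choose $v\in\{-1,1\}^h$ uniformly, and set $u(i,\tau)=\tau v_i/n$.
\item[C3.] {\bf Sources.} For $\theta\in\{0,1\}$, source $\theta$ is the law of $(b+\delta a u)/T$, where $a$ is drawn from $\vartheta_\theta$. Its $m$-snapshot distribution is denoted by $D_\theta$.
\end{enumerate}

The entries of $u$ sum to $0$ and $|u|\le b$ entrywise, so these are valid sources. By Lemma~\ref{spikes}, the two sources have the same $(2k-2)$-snapshot distribution, and both have $r=b/T$. With the flat background, $r$ is uniform whatever $v$ is.

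\begin{lemma}\label{apart}
For either background, $\E[T^m]\le e^4$. With probability at least $0.9$, the two sources are at transportation distance more than $2\e$.
\end{lemma}

\begin{proof}
For the flat background $T=1$. For the Zipf background, $m(T-1)=\sum_iZ_i/(h\ln h)$. The terms of this sum are independent and lie in $[0,1]$. Each has mean at most $2/h$, because $\E Z_i=1+\ln h\le2\ln h$. Since $e^z\le1+2z$ on $[0,1]$, we get $\E[T^m]\le(1+4/h)^h\le e^4$. Also $\E[T-1]\le2/3$, so $T\le8$ with probability at least $0.9$. In that case, as $\|u\|_1=1$, any two of the $2k$ constituents are at variation distance at least $\delta/(d^2T)>2\e$.
\end{proof}

\begin{remark}
With the flat background, distinct constituents are at least $\e/\sqrt n$ apart in $\ell_2$, and their covariance matrix has the single nonzero eigenvalue $\delta^2/(2n)$. So the sources are isotropic and $\e$-wide in the sense of~\cite{RSS14}.
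\end{remark}

\section{Analysis}\label{analysis}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that for all $k\ge2$, $m\ge2k-1$, $L\ge2$, even $n\geq6$, and $\e\le c/m^4$,
\[
N_1\ge\Bigl(\frac{c}{m^4\e}\Bigr)^{4k-2}\,\Gamma(n,L)
\qquad\text{and}\qquad
N_0\ge\Bigl(\frac{c}{m^4\e}\Bigr)^{4k-2}\,\frac{n^{2k-1}}{L(\ln n)^{2k-2}} .
\]
These bounds hold even if the decoder is given the exact $(2k-2)$-snapshot distribution and the affine hull of the constituents.
\end{theorem}

The proof bounds the information that one summary carries about $\theta$. For a function $f:[n]^j\to[0,1]$ and a channel $F=(f_y)$ on $[n]^j$, define
\[
\psi(f)=\E_{\beta,v}\Bigl[\frac{(f\cdot u^{\otimes j})^2}{f\cdot b^{\otimes j}}\Bigr],\qquad \Psi(F)=\sum_y\psi(f_y).
\]
Lemma~\ref{chi} reduces the problem to bounding $\Psi$ for $j\ge d$. Lemma~\ref{parity} carries out the average over the direction. Lemma~\ref{flat} then treats the flat background, which gives the bound on $N_1$. Claim~\ref{stable} and Lemma~\ref{zipf} treat the Zipf background, which gives the bound on $N_0$.

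\begin{lemma}\label{chi}
Let $F$ be a fixed channel on $[n]^m$, and let $\Psi_j$ be the maximum of $\Psi$ over its $j$-restrictions. Then
\[
\Bigl(\E_{\beta,v}\,\chi^2(FD_0\,\|\,FD_1)\Bigr)^{1/2}\le21\sum_{j=d}^m(m\delta)^j\sqrt{\Psi_j}.
\]
\end{lemma}

\begin{proof}
For $J\subseteq[m]$, let $u_J$ be the tensor product that has $u$ in the positions of $J$ and $b$ in the others. Expanding $(b+\delta au)^{\otimes m}$ and using Lemma~\ref{spikes}, we have
\[
D_0-D_1=T^{-m}\sum_{|J|\ge d}\Delta_{|J|}\,u_J,\qquad\text{where } |\Delta_j|\le2\delta^j .
\]
Moreover $D_1\ge(1-\delta)^mT^{-m}b^{\otimes m}\ge\frac12T^{-m}b^{\otimes m}$. Since $T\ge1$, Minkowski's inequality gives
\begin{equation}\label{mink}
\bigl(\E\chi^2(FD_0\|FD_1)\bigr)^{1/2}\le2\sqrt2\sum_{|J|\ge d}\delta^{|J|}
\Bigl(\sum_y\E\frac{(f_y\cdot u_J)^2}{f_y\cdot b^{\otimes m}}\Bigr)^{1/2}.
\end{equation}
Fix $J$ with $|J|=j$. For an assignment $z$ of items to the positions outside $J$, let $f_y^z$ be the corresponding restriction of $f_y$, and let $b(z)=\prod_lb(z_l)$. By Cauchy--Schwarz,
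\[
\E_v\frac{(f_y\cdot u_J)^2}{f_y\cdot b^{\otimes m}}\le\sum_zb(z)\,\frac{\E_v(f^z_y\cdot u^{\otimes j})^2}{f^z_y\cdot b^{\otimes j}}.
\]
The factor $b(z)$ is nondecreasing in each of the independent variables $\beta_i$, and the fraction next to it is nonincreasing. By Harris's inequality (Lemma~\ref{harris}), the expectation of the right side is at most $\sum_z\E[b(z)]\,\psi(f_y^z)$. Summing over $y$ gives at most $\E[T^{m-j}]\Psi_j\le e^4\Psi_j$. We substitute this in~\eqref{mink}, and use $\binom mj\le m^j$ and $2\sqrt2e^2\le21$.
\end{proof}

For $x\in[h]^j$, let $\odd(x)\subseteq[h]$ be the set of indices that occur in $x$ an odd number of times. For $f:[n]^j\to[0,1]$, let $\bar f(x)$ be the average of $f((x_1,\tau_1),\dots,(x_j,\tau_j))$ over all signs $\tau$.

\begin{lemma}\label{parity}
For every $f:[n]^j\to[0,1]$,
\[
\E_v(f\cdot u^{\otimes j})^2\le h^{-2j}\sum_{S\subseteq[h]}\Bigl(\sum_{x:\odd(x)=S}\bar f(x)\Bigr)^2,
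\qquad
f\cdot b^{\otimes j}=h^{-j}\sum_{x\in[h]^j}\bar f(x)\prod_{l=1}^j\beta_{x_l}.
\]
\end{lemma}

\begin{proof}
Let $\tilde f(x)$ be the average of $f((x_1,\tau_1),\dots,(x_j,\tau_j))\prod_l\tau_l$ over the signs, so that $|\tilde f|\le\bar f$. Then $f\cdot u^{\otimes j}=h^{-j}\sum_x\tilde f(x)\prod_{i\in\odd(x)}v_i$. The first claim follows since the functions $\prod_{i\in S}v_i$ are orthonormal. The second is the definition of $b$.
\end{proof}

\begin{lemma}\label{flat}
For the flat background and $j\ge d$, every channel $F$ on $[n]^j$ with $L$ outputs satisfies $\Psi(F)\le(4d)^d/\Gamma(n,L)$.
\end{lemma}

\begin{proof}
Apply $F$ to a uniform element of $[n]^j$. Let $Y$ be the output, and let $O_j$ be the odd set of the indices of the input. Let $S_y$ maximize $\Pr[Y=y,O_j=S]$ over $S$. By Lemma~\ref{parity},
\[
\Psi(F)\le\sum_y\sum_S\frac{\Pr[Y=y,O_j=S]^2}{\Pr[Y=y]}\le\sum_y\Pr[Y=y,O_j=S_y]\le\Pr\bigl[O_j\in\{S_1,\dots,S_L\}\bigr].
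\]
Condition on the last $j-d$ items. The last event then says that $O_d$, the odd set of the first $d$ items, belongs to a fixed list of at most $L$ sets.

The size of $O_d$ is $2s+1$ for some $0\le s\le k-1$. A $d$-tuple with a given odd set $S$ of this size consists of the elements of $S$ and $k-1-s$ pairs of equal indices, in some order. Hence
\begin{equation}\label{oddprob}
\Pr[O_d=S]\le d!\,h^{k-1-s}/h^{d}=d!\,h^{-(k+s)}.
\end{equation}
There are at most $h^{2s+1}$ such sets. As $h=n/2$ and $k+s\le d$, we conclude that
\[
\Psi(F)\le d!\,2^d\sum_{s=0}^{k-1}\frac{\min\{L,n^{2s+1}\}}{n^{k+s}}\le\frac{k\,d!\,2^d}{\Gamma(n,L)}\le\frac{(4d)^d}{\Gamma(n,L)}.\qedhere
\]
\end{proof}

We turn to the Zipf background. An index that occurs twice in $x$ contributes a factor $\beta_i^2$ to the denominator of $\psi$. The next claim says that a sum of $t$ such contributions grows like $t^2$, as the numerator does. For $U\subseteq[h]$ write $Z_U=\prod_{i\in U}Z_i$.

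\begin{claim}\label{stable}
Let $q\ge0$, and let $c_U\ge0$ be fixed numbers, not all zero, indexed by the $q$-element subsets of $[h]$. Then
\[
\E\biggl[\frac{(\sum_Uc_U)^2}{\sum_Uc_U^2Z_U^2}\biggr]\le40^q .
\]
\end{claim}

\begin{proof}
The case $q=0$ is trivial. We first prove the bound $5$ for $q=1$. Scale so that $\sum_ic_i=1$, and let $z\ge1$. If $c_i\ge1/(zh)$, then $\Pr[c_iZ_i\ge1/z]=\min\{1,zc_i\}$, so $\Pr[c_iZ_i<1/z]\le e^{-zc_i}$. The remaining $c_i$ sum to at most $1/z$. Therefore $\Pr[\max_ic_iZ_i<1/z]\le e^{1-z}$, and
\[
\E\Bigl[\frac1{\sum_ic_i^2Z_i^2}\Bigr]\le\E\bigl[(\max_ic_iZ_i)^{-2}\bigr]\le1+\int_1^\infty2ze^{1-z}\,dz=5 .
\]

Next suppose that $[h]$ is colored with $q$ colors, and that each $U$ with $c_U>0$ has one element of every color. We prove the bound $5^q$ by induction on $q$. Again scale so that $\sum_Uc_U=1$. For $i$ of the first color, put
\[
C_i=\sum_{U\ni i}c_U,\qquad R_i=\Bigl(\sum_{U\ni i}c_U^2Z_{U\setminus\{i\}}^2\Bigr)^{1/2},
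\]
and ignore those $i$ with $C_i=0$. The $R_i$ depend only on variables of the other colors. Condition on these variables and apply the case $q=1$. Then apply Jensen's inequality to $t\mapsto t^{-2}$ with the weights $C_i$, and finally the induction hypothesis. This gives
\[
\E\Bigl[\frac1{\sum_iR_i^2Z_i^2}\Bigr]\le5\,\E\Bigl[\Bigl(\sum_iR_i\Bigr)^{-2}\Bigr]\le5\sum_iC_i\,\E\Bigl[\frac{C_i^2}{R_i^2}\Bigr]\le5^q .
\]

In general, a random coloring gives a fixed $q$-set all $q$ colors with probability $q!/q^q\ge e^{-q}$. So for some coloring the sets with all colors carry at least an $e^{-q}$ fraction of $\sum_Uc_U$. Dropping the other sets from the denominator yields the bound $(5e^2)^q\le40^q$.
\end{proof}

\begin{lemma}\label{zipf}
For the Zipf background and $j\geq1$, every $f:[n]^j\to[0,1]$ satisfies $\psi(f)\le(14j)^j\lambda^{2\lfloor j/2\rfloor}h^{-j}$.
\end{lemma}

\begin{proof}
We may assume that $f\neq0$. Say that $x\in[h]^j$ has {\em type} $(S,U)$ if $S=\odd(x)$ and $U$ is the set of indices that occur in $x$ at least twice. Then $|U|\le\lfloor j/2\rfloor$, and the indices that occur in $x$ are exactly those of $S\cup U$. So at most $j^j$ tuples have any one type. Let $c_{S,U}\le j^j$ be the sum of $\bar f$ over the tuples of type $(S,U)$. For $0\le q\le\lfloor j/2\rfloor$, put
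\[
A_{S,q}=\Bigl(\sum_{|U|=q}c_{S,U}\Bigr)^2,\qquad B_{S,q}=\sum_{|U|=q}c_{S,U}^2Z_U^2 .
\]
There are at most $j$ values of $q$. By Lemma~\ref{parity} and Cauchy--Schwarz,
\[
\E_v(f\cdot u^{\otimes j})^2\le j\,h^{-2j}\sum_{S,q}A_{S,q}.
\]
Since $\beta_i\ge\max\{1,Z_i/\lambda\}$, a tuple of type $(S,U)$ has $\prod_l\beta_{x_l}\ge Z_U^2/\lambda^{2|U|}$. Using $\lambda\ge1$ and $c_{S,U}\ge c_{S,U}^2/j^j$, we get
\[
f\cdot b^{\otimes j}\ge h^{-j}j^{-j}\lambda^{-2\lfloor j/2\rfloor}\sum_{S,q}B_{S,q}.
\]
The numbers $A_{S,q}$ are not random. Let $\pi_{S,q}$ be proportional to them and sum to $1$. By the convexity of $t\mapsto1/t$ and Claim~\ref{stable},
\[
\E\biggl[\frac{\sum A_{S,q}}{\sum B_{S,q}}\biggr]\le\sum_{S,q}\pi_{S,q}\,\E\Bigl[\frac{A_{S,q}}{B_{S,q}}\Bigr]\le40^{j/2}.
\]
The lemma follows, as $j\cdot40^{j/2}\le14^j$.
\end{proof}

\begin{proofof}{Theorem~\ref{lower}}
Against a level-$1$ scheme we use the flat background and put $G=\Gamma(n,L)$. Against a level-$0$ scheme we use the Zipf background and put $G=h^d/(L(\ln h)^{2k-2})$. Choose $\theta\in\{0,1\}$ uniformly and run the scheme on source $\theta$. In both cases the functions $\phi_1,\dots,\phi_N$ are independent of $(\beta,v,\theta)$.

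For every channel with $L$ outputs and $d\le j\le m$, we have $\Psi_j\le(4m)^{2j}/G$. For the flat background this follows from Lemma~\ref{flat}. For the Zipf background, Lemma~\ref{zipf} gives $\Psi_j\le L(14m^2)^j(\ln h)^{2\lfloor j/2\rfloor}h^{-j}$, and $(\ln h)^{2\lfloor j/2\rfloor}h^{-j}$ is nonincreasing in $j$ because $(\ln h)^2\le h$. Since $4m^2\delta\le\frac12$, Lemma~\ref{chi} shows that every fixed $\phi:[n]^m\to[L]$ satisfies
\begin{equation}\label{onesummary}
\E_{\beta,v}\,\chi^2(\phi D_0\|\phi D_1)\le42^2\,(4m^2\delta)^{2d}/G .
\end{equation}

Consider a tester who sees $\beta$, $v$, the functions and the summaries. The two sources have the same $(2k-2)$-snapshot distribution and the same affine hull. The tester can therefore compute these, run the decoder, and name the source that is nearer to the output. By Lemma~\ref{apart}, the answer is right with probability at least $0.9\cdot\frac23=0.6$. So the tester's views under $\theta=0$ and $\theta=1$ are at variation distance at least $0.2$, and by Lemma~\ref{pinsker} their Kullback--Leibler divergence is at least $0.08$.

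Given $\beta$, $v$ and the functions, the summaries are independent under either value of $\theta$. By the chain rule and Lemma~\ref{pinsker}, the divergence is at most $N$ times the right side of~\eqref{onesummary}. As $4m^2\delta\le68m^4\e$, we obtain $N\ge0.08\cdot42^{-2}(68m^4\e)^{-2d}G$. Both bounds follow for a small enough absolute constant $c$.
\end{proofof}

\section{The moment problem on the paraboloid}\label{paraboloid}

This section provides the geometric fact behind the matching upper bound. For a finitely supported signed measure $\sigma$ on a Euclidean space, and for $0\le s\le k-1$, define
\[
M_{i,j}(\sigma)=\int\|x\|^{2j}\,x^{\otimes i}\,d\sigma(x),\qquad
I_s=\{(i,j)\in\mathbb Z_{\ge0}^2:\ j\le k-1-s,\ \ i+j\le k+s\}.
\]
Tensors carry the Euclidean norm. We will estimate $M_{i,j}$ from $i$ reported items and $j$ collisions. Note that $i+2j\le2k-1$ on $I_s$.

\begin{theorem}\label{moments}
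Let $\mu$ and $\nu$ be probability measures with at most $k$ atoms each, supported in the ball $\{\|x\|\le R\}$ of a Euclidean space. If $0\le s\le k-1$ and $\|M_{i,j}(\mu-\nu)\|\le\xi$ for all $(i,j)\in I_s$, then $W_1(\mu,\nu)\le C\xi^{1/(2k-1)}$, where $C$ depends only on $k$ and $R$.
\end{theorem}

Let $\T_k$ be the set of polynomials of the form
\[
\bigl(\ip{y_0}{x}+c_0\bigr)\prod_{l=1}^{k-1}\bigl(a_l\|x\|^2+\ip{y_l}{x}+c_l\bigr),\qquad |a_l|,\ \|y_l\|,\ |c_l|\le1,
\]
and put $\|\sigma\|_k=\sup_{g\in\T_k}|\int g\,d\sigma|$. Any factor may be the constant $1$, so $1\in\T_1\subseteq\T_2\subseteq\cdots$. Let $\|\sigma\|_\BL$ be the supremum of $\int f\,d\sigma$ over the $1$-Lipschitz functions $f$ on the support of $\sigma$ with $|f|\le1$. For a finite set or list $A$ of points, write $Q_A(x)=\prod_{a\in A}\|x-a\|^2$.

In the next two lemmas, $\mu$ and $\nu$ are nonnegative measures of mass at most $1$ on the unit ball. Their supports $A$ and $B$ have size at most $k$, and $\sigma=\mu-\nu$. Implied constants depend only on $k$. The first lemma says that each measure has little mass far from the support of the other. The second uses this to treat clusters of atoms one at a time.

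\begin{lemma}\label{supports}
Both $\int Q_A\,d\nu$ and $\int Q_B\,d\mu$ are $O(\|\sigma\|_k)$.
\end{lemma}

\begin{proof}
By symmetry we consider only the first integral. If $|A|<k$, then $Q_A$ is a bounded multiple of a member of $\T_k$, and $\int Q_A\,d\nu=-\int Q_A\,d\sigma$. Otherwise let $A=\{a_1,\dots,a_k\}$, and let $B'=(b_1,\dots,b_k)$ be a list of points of the unit ball that includes $B$. Then
\[
\int(Q_{B'}-Q_A)\,d\sigma=\int Q_{B'}\,d\mu+\int Q_A\,d\nu\ge\int Q_A\,d\nu .
\]
On the other hand,
\[
Q_{B'}(x)-Q_A(x)=\sum_{t=1}^k\bigl(\|x-b_t\|^2-\|x-a_t\|^2\bigr)\prod_{l<t}\|x-b_l\|^2\prod_{l>t}\|x-a_l\|^2 .
\]
The first factor of each term is affine, so each term is a bounded multiple of a member of $\T_k$.
\end{proof}

\begin{lemma}\label{clusters}
$\|\sigma\|_\BL=O\bigl(\|\sigma\|_k^{1/(2k-1)}\bigr)$.
\end{lemma}

\begin{proof}
We use induction on $|A\cup B|$, for $k$ and all smaller positive values of $k$ at once. The induction has depth at most $2k$, so the constants depend only on $k$. Since $1\in\T_k$, the total mass of $\sigma$ is at most $\|\sigma\|_k$ in absolute value. This settles the case $|A\cup B|\le1$.

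We first reduce to the case in which $A\cup B$ has diameter $1$. Let $\rho\in(0,2]$ be its diameter, let $x_0\in A\cup B$, and let $\sigma'$ be the image of $\sigma$ under $x\mapsto(x-x_0)/\rho$. Writing a test function $f$ as $f(x_0)+(f-f(x_0))$ gives $\|\sigma\|_\BL\le\|\sigma\|_k+\rho\|\sigma'\|_\BL$. Under this substitution, the affine factor of a member of $\T_k$ acquires coefficients of size $O(1/\rho)$, and each quadratic factor keeps its form and acquires coefficients of size $O(1/\rho^2)$. Hence $\|\sigma'\|_k=O(\|\sigma\|_k/\rho^{2k-1})$. Since $\|\sigma\|_k=O(1)$, the lemma for $\sigma'$ implies the lemma for $\sigma$.

Assume now that the diameter is $1$, and let $\xi=\|\sigma\|_k$. We may assume that $\xi\le1$, because $\|\sigma\|_\BL\le2$. There are at most $2k$ points, so they can be split into two nonempty parts at distance at least $1/(2k)$ from each other. It suffices to bound $\|\sigma|_P\|_\BL$ for each part $P$.

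By symmetry assume that $k':=|A\cap P|\ge|B\cap P|$, so $k'\ge1$. Put $Q=Q_{A\setminus P}$, and let $g\in\T_{k'}$. The product $Qg$ has $|A|-1\le k-1$ quadratic factors, so $|\int Qg\,d\sigma|=O(\xi)$. The points of $A\setminus P$ contribute nothing to this integral. On $B\setminus P$ we have $Q_{A\cap P}\ge(2k)^{-2k}$, and hence $|Qg|=O(Q_A)$. By Lemma~\ref{supports}, these points contribute $O(\xi)$. It follows that
\[
\bigl\|Q\,\sigma|_P\bigr\|_{k'}=O(\xi).
\]
The measures $Q\,\mu|_P$ and $Q\,\nu|_P$ have at most $k'$ atoms each. They have mass at most $1$, since $Q\le1$ on $A\cup B$. As $|P|<|A\cup B|$, the induction hypothesis gives
\[
\bigl\|Q\,\sigma|_P\bigr\|_\BL=O\bigl(\xi^{1/(2k'-1)}\bigr)=O\bigl(\xi^{1/(2k-1)}\bigr).
\]
Finally, $Q$ is $O(1)$-Lipschitz and at least $(2k)^{-2k}$ on $P$. So for every test function $f$, the function $f/Q$ is $O(1)$-bounded and $O(1)$-Lipschitz on $P$. Thus $\|\sigma|_P\|_\BL=O(\|Q\,\sigma|_P\|_\BL)$, which completes the induction.
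\end{proof}

\begin{proofof}{Theorem~\ref{moments}}
We may rescale so that $R=1$, and restrict to the span of the atoms, which has dimension at most $2k$. Let $\sigma=\mu-\nu$. Take $(i,j)\in I_0$ and put $t=\max\{0,j-(k-1-s)\}\le s$. Then $(i+2t,j-t)\in I_s$, and $M_{i,j}(\sigma)$ is obtained from $M_{i+2t,j-t}(\sigma)$ by taking the trace over $t$ pairs of indices. So $\|M_{i,j}(\sigma)\|\le(2k)^{t/2}\xi$.

Expanding a member of $\T_k$ gives at most $3^k$ terms. Each is a multiple of $\|x\|^{2j}$ times a product of $i$ linear forms, with $(i,j)\in I_0$. Hence $\|\sigma\|_k=O(\xi)$. A $1$-Lipschitz function that vanishes at the origin is bounded by $1$ on the unit ball, so $W_1(\mu,\nu)\le\|\sigma\|_\BL$ by Kantorovich duality. Now apply Lemma~\ref{clusters}.
\end{proofof}

\section{Upper bounds}\label{upperbounds}

We now show that Theorem~\ref{lower} is tight, apart from the logarithmic factor at level $0$. In this section, implied constants depend only on $k$ and $w_0$.

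\begin{theorem}\label{upper}
At aperture $2k-1$, for all $L\ge2$ and $0<\e\le1$,
\[
N_0=O\bigl((1+n^{2k-1}/L)\,\e^{-(4k-2)}\bigr),\qquad
N_1=O\bigl(\Gamma(n,L)\,\e^{-(4k-2)}\bigr),\qquad
N_2=O\bigl(\e^{-(4k-2)}\bigr).
\]
In place of the exact $1$- and $2$-snapshot distributions, the schemes can use $O(\e^{-4d}n\ln n)$ short snapshots.
\end{theorem}

The main case is level $1$. Its steps A1 and A3 are the first two stages of~\cite{RSS14}. The difference is that the long snapshots are summarized between them. Let $s$ attain the minimum in~\eqref{gamma}, let $B=6/w_0$, and let $\xi=c'\e^{d}$ for a small constant $c'>0$.

\begin{enumerate}
\item[A1.] {\bf Splitting.} Let $\tilde r$ be the empirical distribution of $O(n\ln n)$ $1$-snapshots. Split item $a$ into $1+\lfloor n\tilde r_a\rfloor$ copies, giving $n'\le2n$ items in all. From now on, each item in a snapshot is replaced by an independent uniformly random copy. Let $H$ be $\R^{n'}$ with the inner product $\ip xy=\frac1{n'}\sum_ax_ay_a$. Represent a distribution $p$ on $[n']$ by the vector $x=n'p\in H$, and the split source by a measure $\mu$ on $H$.

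\item[A2.] {\bf Summaries.} For each $(i,j)\in I_s$, partition $[n']^i$ into $K=\lceil n'^{\,i}/(L-1)\rceil$ blocks of size at most $L-1$, and summarize $O(\Gamma(n,L)/\xi^2)$ long snapshots $X$ as follows. Choose a fresh uniformly random block. If $(X_1,\dots,X_i)$ lies in this block and $X_{i+2l-1}=X_{i+2l}$ for $l=1,\dots,j$, report $(X_1,\dots,X_i)$. Otherwise report $\bot$.

\item[A3.] {\bf Subspace.} Let $\tilde M$ be the symmetrized empirical distribution of $O(\xi^{-4}n\ln n)$ $2$-snapshots, viewed as a matrix. Let $V\subseteq H$ be spanned by its top $k$ eigenvectors (or $V=H$ if $n'\le k$), and let $\Pi$ be the orthogonal projection on $V$.

\item[A4.] {\bf Decoding.} Compute the estimates $\tilde M_{i,j}$ of Lemma~\ref{estimates}. Among the probability measures $\nu$ with at most $k$ atoms in the ball of radius $\sqrt B$ in $V$, find one that minimizes $\max_{(i,j)\in I_s}\|M_{i,j}(\nu)-\tilde M_{i,j}\|$. Replace each atom $y$ by a distribution nearest to $y/n'$ in $\ell_1$, and merge the copies of each item.
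\end{enumerate}

\begin{lemma}\label{subspace}
With probability at least $0.98$, every atom $x$ of $\mu$ has $\max_ax_a\le B$ and $\|x\|^2\le B$, and $\int\|x-\Pi x\|\,d\mu\le\xi$.
\end{lemma}

\begin{proof}
By a Chernoff bound and a union bound, with probability $0.99$ we have $\tilde r_a\ge r_a/2$ whenever $r_a\ge1/n$. Then every copy has frequency at most $2/n\le4/n'$. Since $p^t\le r/w_0$, the entries of each atom $x$ are at most $B$. They average to $1$, so $\|x\|^2\le B$.

The operator $\Sigma=\int x\ip x\cdot\,d\mu$ has rank at most $k$ and equals $\E[n'\tilde M]$. A $2$-snapshot $(a,a')$ contributes the matrix $Y=\frac{n'}2(e_ae_{a'}^\top+e_{a'}e_a^\top)$ to the average $n'\tilde M$. We have $\|Y\|_\op\le n'$ and $\E[Y^2]\preceq n'^2\diag(r')\preceq Bn'I$, where $r'$ is the $1$-snapshot distribution of the split source. By Lemma~\ref{bernstein}, $\|n'\tilde M-\Sigma\|_\op\le\xi^2/(2k)$ with probability $0.99$. By Weyl's inequality, the eigenvalues of $n'\tilde M$ on $V^\perp$ are then at most $\xi^2/(2k)$. So $(I-\Pi)\Sigma(I-\Pi)$ has norm at most $\xi^2/k$ and rank at most $k$. Its trace $\int\|x-\Pi x\|^2d\mu$ is therefore at most $\xi^2$.
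\end{proof}

We condition on the event of Lemma~\ref{subspace}.

\begin{lemma}\label{estimates}
From the summaries and $V$ one can compute tensors $\tilde M_{i,j}\in V^{\otimes i}$ such that, with probability at least $0.99$, $\|\tilde M_{i,j}-\Pi^{\otimes i}M_{i,j}(\mu)\|\le\xi$ for all $(i,j)\in I_s$.
\end{lemma}

\begin{proof}
Fix an orthonormal basis of $V$, and let $g_1,\dots,g_i$ be members of it, not necessarily distinct. Give a summary the score $0$ if it is $\bot$, and the score $Kn'^{\,j}\prod_{l\le i}g_l(X_l)$ otherwise. Under the constituent $x$, two positions collide with probability $\|x\|^2/n'$. Also $\E g_l(X_l)=\ip{g_l}x$ and $\E g_l(X_l)^2\le B$. So the score has mean $\ip{g_1\otimes\dots\otimes g_i}{M_{i,j}(\mu)}$ and second moment at most $Kn'^{\,j}B^{i+j}$. By the definition of $I_s$,
\[
Kn'^{\,j}\le n'^{\,j}+2n'^{\,i+j}/L=O(\Gamma(n,L)).
\]
We estimate each of the $O(1)$ coordinates by the average score, and apply Chebyshev's inequality.
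\end{proof}

\begin{proofof}{Theorem~\ref{upper}}
A scheme that knows a short-snapshot distribution can sample from it, so it suffices to give schemes that use short snapshots.

{\em Level $1$.} The summaries in step A2 depend only on step A1. Let $\mu_V$ be the image of $\mu$ under $\Pi$. By Lemma~\ref{subspace}, $W_1(\mu,\mu_V)\le\xi$ and $\|M_{i,j}(\mu_V)-\Pi^{\otimes i}M_{i,j}(\mu)\|=O(\xi)$. So by Lemma~\ref{estimates}, $\mu_V$ has objective value $O(\xi)$ in step A4, and therefore $\|M_{i,j}(\nu-\mu_V)\|=O(\xi)$ on $I_s$. Theorem~\ref{moments} gives $W_1(\nu,\mu)=O(\xi^{1/d})$, which is at most $\e$ if $c'$ is small. We have $\|(x-y)/n'\|_1\le\|x-y\|$. Moving $y/n'$ to a nearest distribution at most doubles its $\ell_1$-distance from any distribution, and merging copies does not increase distances. Hence the output has transportation error at most $\e$.

{\em Level $0$.} Partition $[n]^d$ into $K=\lceil n^d/(L-1)\rceil$ blocks of size at most $L-1$, and report a snapshot if it lies in a fresh uniformly random block. Each snapshot is reported with probability $1/K$, whatever its value. From $O(K/\xi^2)$ summaries the decoder therefore obtains, with probability $0.99$, any required constant multiple of $1/\xi^2$ independent complete snapshots. It runs steps A1--A4 on these by itself, with $L$ replaced by $n^d$. This suffices because $\Gamma(n,n^d)=1$.

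{\em Level $2$.} Run steps A1 and A3 first. By Lemma~\ref{auerbach} there are $f_1,\dots,f_k:[n']\to[-1,1]$ such that the map $\Lambda x=(\ip{f_l}x)_{l\le k}$ satisfies $\|y/n'\|_1\le\|\Lambda y\|_1$ for all $y\in V$. Every moment of degree $i\le d$ of the image measure $\Lambda\mu$ is the expectation of some product $f_{l_1}(X_1)\cdots f_{l_i}(X_i)\in[-1,1]$. Summarize $X$ by a random sign whose mean is this product. Then $O(1/\xi^2)$ summaries give all these moments within $\xi$, with probability $0.99$. Choose $\nu$ from the same set as in step A4, so that the moments of $\Lambda\nu$ best fit the estimates. As before, Theorem~\ref{moments} (now in $\R^k$, with $s=k-1$) gives $W_1(\Lambda\nu,\Lambda\mu_V)=O(\xi^{1/d})$. By the choice of $\Lambda$, the same bound holds for transporting $\nu$ to $\mu_V$ with the cost $\|(x-y)/n'\|_1$, and we finish as at level $1$.
\end{proofof}

Theorems~\ref{lower} and~\ref{upper} together give~\eqref{main}. For the lower bound $\Omega(\e^{-(4k-2)})$ at every level, note that a decoder who sees complete snapshots can simulate any scheme, and apply Theorem~\ref{lower} with $L=n^d$.

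\begin{thebibliography}{99}\small

\bibitem{ACLST21} J.~Acharya, C.~Canonne, Y.~Liu, Z.~Sun, and H.~Tyagi. Distributed estimation with multiple samples per user: sharp rates and phase transition. In {\em NeurIPS}, 2021.

\bibitem{ACST22} J.~Acharya, C.~Canonne, Z.~Sun, and H.~Tyagi. The role of interactivity in structured estimation. In {\em COLT}, 2022. arXiv:2203.06870.

\bibitem{ACT20a} J.~Acharya, C.~Canonne, and H.~Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. {\em IEEE Trans. Inform. Theory}, 66, 2020.

\bibitem{ACT20b} J.~Acharya, C.~Canonne, and H.~Tyagi. Inference under information constraints II: communication constraints and shared randomness. {\em IEEE Trans. Inform. Theory}, 66, 2020.

\bibitem{AKO11} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In {\em FOCS}, 2011.

\bibitem{BFRSW13} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~Smith, and P.~White. Testing closeness of discrete distributions. {\em J. ACM}, 60, 2013.

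\bibitem{DaganF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In {\em STOC}, 2020. arXiv:1911.04014.

\bibitem{DanielyF19} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. In {\em NeurIPS}, 2019. arXiv:1809.09165.

\bibitem{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In {\em FOCS}, 2017.

\bibitem{DWYZ23} N.~Doss, Y.~Wu, P.~Yang, and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. {\em Ann. Statist.}, 51, 2023. arXiv:2002.05818.

\bibitem{FL23} Z.~Fan and J.~Li. Efficient algorithms for sparse moment problems without separation. In {\em COLT}, 2023. arXiv:2207.13008.

\bibitem{GMSR20} S.~Gordon, B.~Mazaheri, L.~Schulman, and Y.~Rabani. The sparse Hausdorff moment problem, with application to topic models. arXiv:2007.08101, 2020.

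\bibitem{HOW18} Y.~Han, A.~\"Ozg\"ur, and T.~Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. In {\em COLT}, 2018.

\bibitem{Har60} T.~Harris. A lower bound for the critical probability in a certain percolation process. {\em Proc. Cambridge Philos. Soc.}, 56, 1960.

\bibitem{HK18} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. {\em Ann. Statist.}, 46, 2018.

\bibitem{KMMMU26} G.~Kamath, M.~Majid, A.~Moitra, A.~Mouzakis, and J.~Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612, 2026.

\bibitem{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\em SIAM J. Comput.}, 40, 2011.

\bibitem{LRSS15} J.~Li, Y.~Rabani, L.~Schulman, and C.~Swamy. Learning arbitrary statistical mixtures of discrete distributions. In {\em STOC}, 2015.

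\bibitem{MMO19} U.~Meir, D.~Minzer, and R.~Oshman. Can distributed uniformity testing be local? In {\em PODC}, 2019.

\bibitem{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. {\em IEEE Trans. Inform. Theory}, 54, 2008.

\bibitem{RSS14} Y.~Rabani, L.~Schulman, and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In {\em ITCS}, 2014. arXiv:1212.1527.

\bibitem{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 12, 2012.

\bibitem{Val11} P.~Valiant. Testing symmetric properties of distributions. {\em SIAM J. Comput.}, 40, 2011.

\bibitem{WY20} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Ann. Statist.}, 48, 2020. arXiv:1807.07237.

\end{thebibliography}

\appendix

\section{Background inequalities}\label{background}

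\begin{lemma}[\textnormal{Harris~\cite{Har60}}]\label{harris}
Let $f$ and $g$ be bounded functions of finitely many independent real random variables. If $f$ is nondecreasing and $g$ is nonincreasing in each variable, then $\E[fg]\le\E[f]\E[g]$.
\end{lemma}

\begin{lemma}[\textnormal{Pinsker; Jensen}]\label{pinsker}
Any two distributions satisfy $2\,d_{\mathrm{TV}}(P,Q)^2\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$.
\end{lemma}

\begin{lemma}[\textnormal{Matrix Bernstein inequality~\cite{Tro12}}]\label{bernstein}
Let $Y_1,\dots,Y_N$ be independent symmetric $n\times n$ matrices with mean $0$ and $\|Y_l\|_\op\le R$, and let $\sigma^2=\|\sum_l\E Y_l^2\|_\op$. Then $\Pr[\|\sum_lY_l\|_\op\ge t]\le2n\exp\bigl(-t^2/(2\sigma^2+2Rt/3)\bigr)$.
\end{lemma}

\begin{lemma}[\textnormal{Auerbach; Hahn--Banach}]\label{auerbach}
If $V$ is a subspace of $\R^n$ of dimension at most $k$, there are $f_1,\dots,f_k\in[-1,1]^n$ such that $\|y\|_1\le\sum_l|f_l\cdot y|$ for all $y\in V$.
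\end{lemma}

\section{Rounds of communication and local privacy}\label{rounds}

In this appendix the aperture is $d=2k-1$, $\e\le c/d^4$, and $k$ and $w_0$ are fixed.

\medskip\noindent{\bf Compressing all the snapshots.}
Suppose that the decoder receives no free information, and that every snapshot is replaced by a summary with $L$ values. In a {\em one-round} protocol all the summary functions are chosen in advance. In a {\em two-round} protocol, those of a second batch may depend on the summaries of a first batch.

\begin{proposition}
For fixed $\e$, the sample complexity of one-round protocols is $\tilde\Theta(n+n^{2k-1}/L)$. That of two-round protocols is $O((n+n^3/L)\ln n)$.
\end{proposition}

\begin{proof}
A one-round protocol is a level-$0$ scheme, so Theorem~\ref{lower} applies to it. It also needs $\Omega(n)$ snapshots, as it can learn a single distribution on $[n]$. For the upper bounds, reporting the first two items when they fall in a random block of $[n]^2$ yields one exact $2$-snapshot per $O(1+n^2/L)$ summaries on average. So $O((n+n^3/L)\ln n)$ summaries provide all the short snapshots of Theorem~\ref{upper}. We then run its level-$0$ scheme in the same round, or its level-$2$ scheme in a second round.
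\end{proof}

\noindent{\bf Local privacy.}
Let $0<\alpha\le1$. A channel $(f_y)$ is {\em $\alpha$-private} if $f_y(x)\le e^\alpha f_y(x')$ for all $y,x,x'$. Modify Definition~\ref{model} by replacing the functions $\phi_l$ with $\alpha$-private channels, with any number of outputs. The decoder sees each channel and its output, but not its internal coins. In this model, knowing the item frequencies does not help.

\begin{proposition}
With $\alpha$-private channels, $N_0$ and $N_1$ are both $\Theta(n^{2k-1}\alpha^{-2}\e^{-(4k-2)})$, while $N_2=O(\alpha^{-2}\e^{-(4k-2)})$.
\end{proposition}

\begin{proof}
For the lower bound we use the flat background. Restrictions of a private channel are private. For a private channel $F$ on $[n]^j$, write $f_y=\omega_y(1+(e^\alpha-1)g_y)$, where $\omega_y=\min f_y$ and $0\le g_y\le1$. We have $\sum_y\omega_y\le1$ and $f_y\cdot b^{\otimes j}\ge\omega_y$, and the entries of $u^{\otimes j}$ sum to $0$. So Lemma~\ref{parity}, applied to $g_y$, gives
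\[
\Psi(F)\le(e^\alpha-1)^2\sum_S\Pr[O_j=S]^2 .
\]
The law of $O_{j+1}$ is an average of permuted copies of the law of $O_j$, so this sum is nonincreasing in $j$. At $j=d$ it is at most $k(d!)^2h^{-d}$ by~\eqref{oddprob}. Thus $\Psi_j=O(\alpha^2n^{-d})$ for $j\ge d$, and the proof of Theorem~\ref{lower} gives the lower bound on $N_1\le N_0$.

For the upper bound on $N_0$, take $s=k-1$ in Section~\ref{upperbounds}, so that no collisions are used, and let the decoder perform steps A1 and A3. Each coordinate in Lemma~\ref{estimates} equals $\E g(X)$ for a function $g$ on $[n]^d$, obtained by averaging $\prod_lg_l$ over the copies of the items. By Jensen's inequality, $\sum_xg(x)^2\le(2n)^d$. For each snapshot, choose a uniformly random function $\eta:[n]^d\to\{-1,1\}$, and report a random sign $y$ with mean $\kappa\eta(X)$, where $\kappa=\tanh(\alpha/2)$. This channel is $\alpha$-private. The score $\kappa^{-1}y\sum_xg(x)\eta(x)$ has mean $\E g(X)$ and second moment $O(n^d/\alpha^2)$, and the rest of the analysis is unchanged. For $N_2$, multiply the mean of each sign in the level-$2$ scheme by $\kappa$.
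\end{proof}

\end{document}
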